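# The Minimax Rate for Recovering Tensor Slices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of one slice of a noisy $m\times m\times n$ tensor with bounded entries and slice rank $r$. For balanced noise of constant size, Farias and Li bounded the mean-squared error of each slice by $O(r^2/m^2+r^2/(\gamma^2mn))$, where $\gamma$ is the learning rate of the tensor. We show that the minimax error is of order
$$\frac{r^2}{m^2}+\min\left\{\frac rm,\ \frac{r}{\gamma mn}+\frac{r^3}{\gamma^2m^3n}\right\}$$
for all $m,n,r$ and all $\gamma\le 1/100$, with no logarithmic factors. A polynomial-time algorithm attains this rate without knowing $\gamma$. It needs six moments of the noise, and no incoherence, condition number or signal-to-noise assumption. Exact balance is replaced by a much weaker condition, which every variance profile satisfies once $\gamma$ exceeds a constant multiple of $r/m$.

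## 1 Introduction

Suppose a retailer wants to estimate an $m\times m$ matrix of purchase probabilities, and also records clicks, searches and other interactions between the same customers and products. Each kind of interaction gives a noisy matrix. If the purchase matrix has rank $r$, then purchases alone allow a mean-squared error of order $r/m$. If its row and column spaces were known, the error would fall to $r^2/m^2$. When all $n$ matrices share these spaces, the side information should move us from the first rate toward the second.

Farias and Li (2017) named this problem *slice recovery*. They proved that a spectral estimator reaches $r^2/m^2$ once $n\gtrsim m/\gamma^2$, where $\gamma\le1$ measures the strength of the weakest shared direction. Their lower bound does not involve $\gamma$, and its second term is smaller than that of their upper bound by a factor of $r/\gamma^2$. *This paper determines how much a given number of slices is worth.*

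### 1.1 Our Contribution

*Matching rates.* We improve both bounds until they agree up to a universal constant. For noise of constant size and $r\ll m$, the number of slices needed to reach $r^2/m^2$ is of order $m/(\gamma r)+r/(\gamma^2m)$.

*Weaker assumptions.* The earlier theorem needs every row of an unfolding to carry the same total noise variance. We tolerate differences up to a constant fraction of the squared signal strength, at no cost in the rate.

*Efficient computation.* Our estimator runs in polynomial time. At constant noise level, worst-case slice recovery therefore has no gap between statistical and computational limits, although such a gap is believed to exist for estimating the shared subspaces.

We set up the problem in §2. In §3 we state the lower bound and discuss earlier work. The algorithm is in §4, its guarantee is in §5, and §6 concludes. The Appendix contains the main proofs.

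## 2 Model and Problem

The unknown tensor $M$ has slices $M^1,\dots,M^n\in[-1,1]^{m\times m}$. Its unfoldings are
$$M_{(1)}=[M^1,\dots,M^n],\qquad M_{(2)}=[M^{1\top},\dots,M^{n\top}].$$
We assume that $M$ has *slice rank* at most $r\le m$, meaning that both unfoldings have rank at most $r$. We observe $X=M+\epsilon$. The entries of $\epsilon$ are independent, have mean zero, and have sixth moments at most $K^6$. The losses are
$$\mathrm{SMSE}(\hat M)=\max_t\frac{\mathsf E\|\hat M^t-M^t\|_F^2}{m^2},\qquad \mathrm{MSE}(\hat M)=\frac1n\sum_t\frac{\mathsf E\|\hat M^t-M^t\|_F^2}{m^2}.$$

We write $\|\cdot\|$ and $\|\cdot\|_*$ for the spectral and nuclear norms, $A^+$ for the pseudoinverse, and $\operatorname{off}(A)$ for $A$ with its diagonal set to zero. Projections are orthogonal, $P^\perp=I-P$, and $D_B$ is the projection onto the coordinates in $B$. The constants $c,C$, and those hidden by $\lesssim$ and $\asymp$, are universal.

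### 2.1 Learning rate and leverage

Following Farias and Li, define the *learning rate* $\gamma_M\le 1$ by
$$\lambda=\min\{\sigma_r(M_{(1)}),\sigma_r(M_{(2)})\},\qquad \gamma_M=\frac{r\lambda^2}{m^2n}.$$
We also use the *leverage* of slice $t$,
$$\ell_t=\|M_{(1)}^+M^t\|_F^2+\|M_{(2)}^+M^{t\top}\|_F^2 .$$
It satisfies $\ell_t\le2m^2/\lambda^2$ and $\sum_t\ell_t\le2r$.

## 3 A Lower Bound and Earlier Approaches

Let $\mathcal M(\gamma)$ be the set of tensors as in §2 with $\gamma_M\ge\gamma$. Gaussian noise with standard deviation $K/2$ satisfies our moment condition.

**Proposition 1.** *Let $0<K\le1$ and $0<\gamma\le1/100$, and let the noise be i.i.d. $N(0,K^2/4)$. For all $m$, $n$ and $r\le m$, every estimator satisfies*
$$\sup_{M\in\mathcal M(\gamma)}\mathrm{SMSE}(\hat M)\ge cK^2\left[\frac{r^2}{m^2}+\min\left\{\frac rm,\ \frac r{\gamma mn}+\frac{K^2r^3}{\gamma^2m^3n}\right\}\right].$$

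The term $r^2/m^2$ remains even when the shared subspaces are known. The term $r/(\gamma mn)$ is the cost of learning the subspaces when the coordinates of each slice in them are known. The last term appears because those coordinates are unknown too.

### 3.1 Earlier approaches

The closest result is Theorem 1 of Farias and Li (2017); see also the journal version (2019). For balanced noise it gives
$$\mathrm{SMSE}\lesssim\frac{K^2r^2}{m^2}+\frac{K^2(K^4+1)r^2}{\gamma_M^2mn}.\tag{1}$$
Their lower bound, taken over all tensors of slice rank $r$, is of order $r^2/m^2+r/(mn)$.

Later work sharpened the analysis of unfoldings. For i.i.d. sub-Gaussian noise of unit size, the bound of Cai and Zhang (2018) on the squared subspace angle is, in our notation, $r/(\gamma mn)+r^2/(\gamma^2m^2n)$. Its second term exceeds the corresponding term of Proposition 1 by a factor of $m/r$. HeteroPCA (Zhang, Cai and Wu (2022)) and its deflated version (Zhou and Chen (2025)) treat unequal variances under incoherence. The latter obtains the same angle up to logarithms, under a signal-to-noise condition.

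Higher-order orthogonal iteration improves on unfolding by first projecting along the other modes. It was analyzed by Zhang and Xia (2018) and Luo et al. (2021), under signal strength or initialization conditions. Their reconstruction bounds concern the whole tensor. Charging that total error to one slice gives nothing better than $r/m$.

Agterberg (2026) studies symmetric slices with homoskedastic sub-Gaussian noise and $n\le m^2$. For bounded rank and condition number, he obtains the optimal subspace error when $\lambda^2\gtrsim K^2m\sqrt n$, and gives low-degree evidence of hardness below that level. Bordino, Berrett and Klopp (2026) study linear functionals of one layer under staggered missingness. To our knowledge, no earlier result identifies the minimax SMSE.

We borrow several ideas. Our first spectral step is that of Farias and Li, and projecting along the other mode comes from orthogonal iteration. Discarding the diagonal of a Gram matrix is standard in heteroskedastic PCA. Mixing over an unknown factor to obtain a second-order lower bound appears in Cai and Zhang (2018) and, with hidden signs, in Cai, Chakraborty and Kpotufe (2026).

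## 4 An Algorithm for Optimal Slice Learning

Fix a target slice $t$. We use the other slices to learn two subspaces of dimension $O(r)$. Allowing a dimension larger than $r$ costs only a constant factor, and it is what lets us avoid incoherence.

*Splitting the rows.* Unequal variances bias the diagonal of a Gram matrix, so we work with off-diagonal blocks. The next lemma chooses blocks that lose no signal direction.

**Lemma 1.** *Given $A\in\mathbb R^{m\times r}$ with orthonormal columns, one can find in polynomial time a partition $[m]=B_0\cup B_+\cup B_-$ with $|B_0|\le1536r$ and $\|D_{B_\pm}A\|^2\le5/8$.*

This is a partial coloring statement of the kind proved by Reis and Rothvoss (2020). We give a short proof by the barrier method of Batson, Spielman and Srivastava (2012).

The following procedure takes a data matrix $Y$ with $m$ rows, an $m\times m$ matrix $H$, and a partition $\mathcal R$ of $[m]$ into at most four classes.

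> **Procedure** $\mathrm{Refine}(Y,H,\mathcal R)$
>
> 1. Let $A$ hold the top $r$ eigenvectors of $YY^\top$, and apply Lemma 1 to $A$.
> 2. For each $B\in\{B_+,B_-\}$ and $R\in\mathcal R$, compute the top $\min(5r,m)$ left singular vectors of $D_{B\cap R}HD_{B^c}$.
> 3. Return the projection onto the span of these vectors, the columns of $A$, and the coordinate vectors indexed by $B_0$.

The returned projection has rank at most $1577r$.

*Learning subspaces.* Before forming the Gram matrix for the column space, we project each observed row onto an estimate of the row space. That estimate must be independent of the rows it acts on. Holding out whole slices can remove a direction carried by a few slices, and holding out whole row indices can remove a direction carried by a few rows. We therefore hold out (row, slice) pairs in a random checkerboard pattern.

*Projection and correction.* We project the target onto the learned subspaces. A few of its directions may be missed, and we recover them from the residual. Below, $\mathrm{SVT}_\mu$ replaces each singular value $\sigma$ by $(\sigma-\mu)_+$. We take $\mu=4C_1K\sqrt m$, where $C_1$ is the universal constant of Lemma 2(c).

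> **Algorithm 1.** Input: $X,r,K,t$.
>
> 1. Independently and uniformly, assign each row index to one of $R_1,\dots,R_4$, and each slice $j\ne t$ to one of $J_1,J_2$.
> 2. For each two-element set $e\subset\{1,2,3,4\}$ and each $g\in\{1,2\}$, put $R_e=\bigcup_{a\in e}R_a$. Let $Y_{e,g}$ have as its columns the $i$th rows of the slices $X^j$, $j\neq t$, over all $(i,j)$ for which exactly one of $i\in R_e$ and $j\in J_g$ holds. Set $P_{e,g}=\mathrm{Refine}(Y_{e,g},Y_{e,g}Y_{e,g}^\top,\{[m]\})$.
> 3. Fix two-element sets $e(a,b)=e(b,a)\supseteq\{a,b\}$, and write $P_{abg}=P_{e(a,b),g}$. With $Y_0=[X^j]_{j\ne t}$, set
> $$H=\sum_{a,b,g}\sum_{j\in J_g}D_{R_a}X^jP_{abg}X^{j\top}D_{R_b},\qquad \hat P_U=\mathrm{Refine}(Y_0,H,\{R_1,\dots,R_4\}).$$
> 4. Repeat steps 1–3 on the transposed slices to obtain $\hat P_V$.
> 5. Output $\hat M^t=\hat P_UX^t\hat P_V+\mathrm{SVT}_\mu(X^t-\hat P_UX^t\hat P_V)$.

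### 4.1 Practical considerations

Each target requires a constant number of Gram matrices, singular value decompositions and calls to Lemma 1. Neither $\gamma_M$ nor the variances are inputs. Unlike the estimator of Farias and Li, ours uses the moment bound $K$; for data in $[-1,1]$ one may take $K=2$. We have not optimized the constants, and we make no empirical claims.

## 5 Recovery Guarantees

Let $\beta$ be the largest difference between two diagonal entries of $\mathsf E[\epsilon_{(k)}\epsilon_{(k)}^\top]$, maximized over $k=1,2$. Noise is *balanced* when the rows of each unfolding have equal total variance, that is, when $\beta=0$. We need much less.

**Assumption 1.** *The noise satisfies $\beta\le2^{-14}\lambda^2$.*

**Theorem 1.** *In the model of §2, under Assumption 1, Algorithm 1 satisfies*
$$\mathrm{SMSE}(\hat M)\le CK^2\left[\frac{r^2}{m^2}+\min\left\{\frac rm,\ (1+K^2)\left(\frac r{\gamma_Mmn}+\frac{K^2r^3}{\gamma_M^2m^3n}\right)\right\}\right].\tag{2}$$
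*More precisely, for each slice $t$,*
$$\mathsf E\|\hat M^t-M^t\|_F^2\lesssim K^2r^2+K^2\min\left\{rm,\ m\ell_t\Big(1+\frac{K^2rn}{\lambda^2}\Big)+\frac{(1+K^2)rm^2}{\lambda^2}+\frac{K^4rm^3n}{\lambda^4}\right\}.\tag{3}$$

We draw out three consequences.

*Comparison with (1).* Since $\gamma_M\le1$ and $r\le m$, the bound (2) implies (1) for every $K$. For $K\asymp1$, the second term of (1) is reduced by a factor of order at least $\min\{r/\gamma_M,\,m^2/r\}$.

*Optimality.* For $K\le1$, the bound (2) matches Proposition 1 in all five parameters $m,n,r,\gamma,K$. At a constant learning rate, order $m/r$ slices reach the error $K^2r^2/m^2$, whereas (1) asks for $m$. At $\gamma_M\asymp r/m$, the corresponding numbers are $m^2/r^2$ and $m^3/r^2$.

*Weak signals.* Subspace estimation is believed to be hard when $\lambda^2\ll K^2m\sqrt n$. For $K\le1$, Proposition 1 shows that in this range no estimator has worst-case SMSE of smaller order than $K^2r/m$. This explains why an efficient algorithm can be optimal at every signal strength.

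### 5.1 Unbalanced noise

**Corollary 1.** *Let the variance profile be arbitrary, and suppose $\gamma_M\ge2^{14}K^2r/m$. Then*
$$\mathrm{SMSE}(\hat M)\lesssim K^2\left(\frac{r^2}{m^2}+\frac r{\gamma_Mmn}\right).$$
*If also $\gamma_M\ge r/m$, then $\mathrm{MSE}(\hat M)\lesssim K^2\big(r^2/m^2+r/(mn)\big)$.*

*Proof.* We have $\beta\le K^2mn\le2^{-14}\lambda^2$, so Assumption 1 holds. The minimum in (3) is then $O(m\ell_t+(1+K^2)rm^2/\lambda^2)$. For the first claim, use $\ell_t\le2m^2/\lambda^2$ and $K^2r\le m$. For the second, use $\sum_t\ell_t\le2r$ and $\lambda^2\ge\max(1,K^2)\,mn$. ∎

Up to constants, this covers the whole range $\gamma_M=\Omega(r/m)$ on which Farias and Li focus, with no trimming. The MSE bound has the order of their lower bound.

For smaller learning rates, Assumption 1 cannot simply be deleted. Take $r=1$, $m$ large and $K=(\log m)^{-1/2}$. Let all slices be supported on one uniformly random position. In each slice $j\ge2$, put an independent signal $\pm K$ and no noise at that position, and independent noise $\pm K$ elsewhere. These slices reveal nothing about the position, yet $\gamma_M\ge K^2/(2m^2)$ for $n\ge2$. Give slice 1 the signal $1/4$ and $N(0,K^2/4)$ noise. Fano's inequality over the $m^2$ positions forces $\mathrm{SMSE}\gtrsim m^{-2}=K^2\log m/m^2$ for every $n$. The right side of (2) tends to $CK^2/m^2$ as $n\to\infty$.

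## 6 Conclusion

We found the minimax rate of slice recovery for noise no larger than the scale of the entries, and attained it in polynomial time under a weakened balance condition. Two cases remain open: the exact rate when $K\gg1$, and the rate under arbitrary variances when $\gamma_M\ll K^2r/m$.

## Appendix

### A Proof of Proposition 1

Put $\sigma=K/2$.

**A reduction.** Let $Z$ be a matrix of $k$ independent standard Gaussians. Let $M$ depend on $Z$ and possibly on independent auxiliary variables. Write $\mathsf P_Z$ for the law of $X$ given $Z$. Suppose that, for some set $\mathcal K$:

1. $M^1$ is an affine function of $Z$ alone, which multiplies Frobenius distances by $a$.
2. The event $\mathcal E=\{Z\in\mathcal K,\ M\in\mathcal M(\gamma)\}$ has probability at least $e^{-Ck}$.
3. $\int(d\mathsf P_Z/d\mathsf P_0)^2\,d\mathsf P_0\le e^{Ck}$ for all $Z\in\mathcal K$.

Then the minimax SMSE is at least $ca^2k/m^2$.

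To see this, project $\hat M^1$ onto the affine family. This gives an estimate $\hat Z$ with $a\|\hat Z-Z\|_F\le\|\hat M^1-M^1\|_F$. By its volume, any ball of radius $\eta\sqrt k$ has Gaussian measure at most $(e\eta^2)^{k/2}$. A change of measure and Cauchy–Schwarz give
$$\mathsf P\big(Z\in\mathcal K,\ \|\hat Z-Z\|_F\le\eta\sqrt k\big)\le e^{Ck/2}(e\eta^2)^{k/4}.$$
For a small constant $\eta$, this is at most $\mathsf P(\mathcal E)/2$. The prior conditioned on $\mathcal E$ is supported on $\mathcal M(\gamma)$, and its Bayes risk for slice 1 is at least $a^2\eta^2k/2$.

To check condition 2, we use the inequality of Khatri (1967) and Šidák (1967): under a centered Gaussian measure, a symmetric convex set and a symmetric slab are nonnegatively correlated. We also use $\mathsf P(|N(0,v)|\le1)\ge e^{-Cv^2}$ for $v\le1$. Thus, if $\mathcal K$ is symmetric and convex and the linear forms $f_i(Z)$ have variances $v_i\le1$, then
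$$\mathsf P\big(Z\in\mathcal K,\ |f_i(Z)|\le1\text{ for all }i\big)\ge\mathsf P(Z\in\mathcal K)\,e^{-C\sum_iv_i^2}.\tag{4}$$

Let $S_*$ be the $r\times r$ matrix with entries $\cos(2\pi il/r-\pi/4)$. It is $\sqrt{r/2}$ times the orthogonal Hartley matrix. For an integer $p\le m/r$, let the columns of $V\in\{0,1\}^{m\times r}$ indicate $r$ disjoint groups of size $p$, so that $V^\top V=pI$.

**The first term.** Take $p=\lfloor m/r\rfloor$, $Z\in\mathbb R^{r\times r}$ and $h=\sigma/(32p)$. Set
$$M^1=V(S_*/2+hZ)V^\top,\qquad M^j=VS_*V^\top/2\quad(j\ge2).$$
Let $\mathcal K=\{\|Z\|\le4\sqrt r\}$, which has probability at least $1/2$. On $\mathcal K$, every $r\times r$ core has least singular value at least $\sqrt r/5$. Hence $\lambda^2\ge np^2r/25\ge m^2n/(100r)$.

The entries lie in $[-1,1]$ if all $|2hZ_{il}|\le1$, so (4) gives condition 2. Here $a=\sigma/32$, and the integral in condition 3 is $\exp(a^2\|Z\|_F^2/\sigma^2)\le e^k$. We obtain the lower bound $cK^2r^2/m^2$. This proves the proposition when $r>m/2$.

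**Setup for the other terms.** Assume $r\le m/2$, and take $p=\lfloor m/(2r)\rfloor\ge m/(4r)$. Call the $m-rp\ge m/2$ rows outside the groups *free*. Let $Z\in\mathbb R^{(m-rp)\times r}$, and let $\bar Z\in\mathbb R^{m\times r}$ equal $Z$ on the free rows and zero elsewhere. Set
$$M^j=(V+hr^{-1/2}\bar Z)S^jV^\top,\qquad S^1=S_*,\qquad \alpha^2=64\gamma\le1,\qquad\mathcal K=\{\|Z\|\le4\sqrt m\}.$$
Then $\mathsf P(Z\in\mathcal K)\ge1/2$, and $\|Z\|_F^2\le32k$ on $\mathcal K$. Also $a^2=h^2p/2$, so the reduction will give $\mathrm{SMSE}\gtrsim h^2$.

The rows inside the groups ensure $\gamma_M\ge\gamma$, whatever $Z$ is, provided that
$$\sum_jS^jS^{j\top}\succeq\frac{\alpha^2rn}4I\quad\text{and}\quad\sum_jS^{j\top}S^j\succeq\frac{\alpha^2rn}4I.\tag{5}$$

**The second term.** Take $S^j=\alpha S_*$ for $j\ge2$, and $h^2=\sigma^2/(p(1+n\alpha^2))$. Then (5) holds. Boundedness of the entries requires $k$ linear forms of variance $h^2/2$ to lie in $[-1,1]$, so (4) gives condition 2. The integral in condition 3 is $\exp(\|M(Z)-M(0)\|_F^2/\sigma^2)\le\exp(\|Z\|_F^2)$. The resulting lower bound is of order
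$$h^2\asymp K^2\min\{r/m,\ r/(\gamma mn)\}.$$

**The third term.** Put $\nu=p^2\alpha^2/\sigma^2$. If $\nu>1/4$, the third term is at most a constant times the second. If $n$ is bounded by a constant, the previous bound is already of order $K^2r/m$. So assume that $\nu\le1/4$ and that $n$ exceeds a large constant.

For $j\ge2$, let $S^j$ have independent uniform entries $\pm\alpha$. Take
$$h^2=\frac{\sigma^2}{64p}\min\Big\{1,\frac1{n\alpha^2\nu}\Big\}\asymp K^2\min\Big\{\frac rm,\frac{K^2r^3}{\gamma^2m^3n}\Big\}.$$
A $q\times r$ random sign matrix has least singular value at least $\sqrt q-C\sqrt r-x$ with probability at least $1-2e^{-cx^2}$ (Vershynin (2012), Theorem 5.39). Hence (5) holds with probability at least $1/2$.

Given the signs, boundedness involves $k$ forms of variance $h^2/2$ and $k(n-1)$ forms of variance $\alpha^2h^2$. We have $n\alpha^4h^4\le\sigma^6/p^4\le1$, so (4) gives condition 2.

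It remains to check condition 3. Slice 1 contributes a factor of at most $\exp(\|Z\|_F^2)$. For each $j\ge2$ and each column group, sum the columns of $X^j$ in that group and divide by $\sigma\sqrt p$. These $r(n-1)$ vectors are independent given $Z$, and they are sufficient for slices $2,\dots,n$.

Each such vector depends on its own uniform sign vector $w\in\{\pm1\}^r$. Its grouped rows reduce to an observation $y\sim N(\sqrt\nu\,w,I)$. Its free rows have law $N(Ww,I)$, where
$$W=\frac{\alpha h}\sigma\sqrt{\frac pr}\,Z,\qquad\|W\|^2\le64h^2\nu\le\nu\quad\text{on }\mathcal K.$$
The second moment of its likelihood ratio is therefore $\mathsf E\exp\langle Ww,Ww'\rangle$, where $w,w'$ are independent draws from the posterior given $y$.

The pairs $(w_i,w_i')$ are independent and have uniform marginals. Their correlation is $\rho=\mathsf E\tanh^2(\sqrt\nu\,y_1)\le\nu(1+\nu)$. Hoeffding's lemma, applied to $w'$ given $w$, yields
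$$\mathsf E e^{\langle Ww,Ww'\rangle}\le\mathsf Ee^{(\rho+\nu/2)\|Ww\|^2}\le\mathsf Ee^{2\nu\|Ww\|^2}\le\det(I-4\nu W^\top W)^{-1/2}\le e^{4\nu\|W\|_F^2}.$$
The third inequality follows by writing $e^{\|x\|^2/2}=\mathsf Ee^{\langle x,g\rangle}$ for a standard Gaussian $g$, and using $\cosh u\le e^{u^2/2}$.

The product of the $r(n-1)$ factors is at most $\exp(\|Z\|_F^2/16)$, which gives condition 3. The largest of our three lower bounds is at least a constant times the bound claimed. ∎

### B Proof of Lemma 1

Let $a_i^\top$ be the rows of $A$. We assign signs $\tau_i$ one at a time, and let $Q=\sum\tau_ia_ia_i^\top$ over the signed rows. We maintain a number $u>\|Q\|$ with
$$\Phi(u,Q):=\operatorname{tr}(uI-Q)^{-1}+\operatorname{tr}(uI+Q)^{-1}\le\Phi_0:=16r.$$
Start from $Q=0$ and $u=1/8$.

Suppose $k>96\Phi_0$ rows are unsigned. Put
$$\delta=12\Phi_0/k^2,\qquad T_\pm=((u+\delta)I\mp Q)^{-1},\qquad\Psi=\operatorname{tr}(T_+^2+T_-^2).$$
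By convexity, $\Phi(u+\delta,Q)\le\Phi_0-\delta\Psi$.

For a row $a_i$, write $x_\pm=a_i^\top T_\pm a_i$ and $y_\pm=a_i^\top T_\pm^2a_i$. Since $\sum_ia_ia_i^\top=I$, Markov's inequality gives an unsigned row with
$$x_++x_-\le3\Phi_0/k<1/2,\qquad y_++y_-\le3\Psi/k.$$
Either sign for this row keeps $\|Q\|<u+\delta$. By the Sherman–Morrison formula, the increase in $\Phi(u+\delta,\cdot)$, averaged over the two signs, is
$$\frac{x_+y_+}{1-x_+^2}+\frac{x_-y_-}{1-x_-^2}\le\frac{12\Phi_0\Psi}{k^2}=\delta\Psi.$$
So one of the signs preserves the invariant, with $u+\delta$ in place of $u$.

Stop when at most $96\Phi_0=1536r$ rows remain, and call them $B_0$. The total increase of $u$ is at most $\sum_{k>96\Phi_0}12\Phi_0/k^2\le1/8$, so $\|Q\|\le1/4$. If $B_\pm$ are the two sign classes, then $A^\top D_{B_\pm}A\preceq(I\pm Q)/2\preceq\frac58I$. ∎

### C Proof of Theorem 1

We show that the learned subspaces miss only a part of the signal with small norm and a part with small rank. The last step of the algorithm repairs the second part, at a cost of order $K^2m$ per unit of rank.

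#### C.1 Bounds on the noise

**Lemma 2.** *Let $E$ be a matrix with $m$ rows and independent centered entries whose sixth moments are at most $K^6$.*

*(a) For a fixed matrix $A$ with $d$ columns, $\mathsf E\|EA\|^2\lesssim K^2(m+d)\|A\|^2$.*

*(b) For a fixed projection $\Pi$ of rank $d$, $\mathsf E\|\operatorname{off}(E\Pi E^\top)\|^2\lesssim K^4m(m+d)$.*

*(c) If $E$ is $m\times m$, then $E=E_0+E_1$, where $\|E_0\|\le C_1K\sqrt m$ always and $\mathsf E\|E_1\|_F^2\lesssim K^2$.*

*Proof.* Rescale so that $K=1$ and $\|A\|=1$.

(a) Theorem 1.1 of Vershynin (2011) states that $\mathsf E\|EA\|\lesssim\sqrt m+\sqrt d$ under these hypotheses. The Hoffmann-Jørgensen inequality (Ledoux and Talagrand (1991), Chapter 6) states that independent centered summands satisfy
$$\mathsf E\Big\|\sum x_i\Big\|^2\lesssim\Big(\mathsf E\Big\|\sum x_i\Big\|\Big)^2+\mathsf E\max_i\|x_i\|^2.$$
Apply it to the contributions of the entries $E_{il}$ to $EA$. With $a_l$ the rows of $A$, the last term is at most $(m\sum_l\|a_l\|^4)^{1/2}\le\sqrt{md}$.

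(b) For a uniformly random $B\subseteq[m]$, we have $\operatorname{off}(E\Pi E^\top)=4\,\mathsf E_B[D_BE\Pi E^\top D_{B^c}]$. For fixed $B$, the matrices $D_BE$ and $D_{B^c}E$ are independent. Jensen's inequality and (a) bound the second moment by $Cm\,\mathsf E\|E\Pi\|^2$. Now apply (a) to an orthonormal basis of the range of $\Pi$.

(c) Split each entry according to whether its modulus exceeds $m^{1/4}$, and center both parts. This gives $E=E'+E''$, where $|E'_{il}|\le2m^{1/4}$ and $\operatorname{Var}E''_{il}\le1/m$. Both parts have bounded sixth moments.

By (a) and Talagrand's concentration inequality for convex Lipschitz functions of bounded independent variables,
$$\mathsf P(\|E'\|>C\sqrt m+x)\le4\exp\big(-c(\sqrt m+x)^2/\sqrt m\big).$$
Hence $\mathsf E\sum_i(\sigma_i(E')-C\sqrt m)_+^2\lesssim1$.

The noncommutative Rosenthal inequality (Junge and Xu (2008)) gives
$$\mathsf E\sum_i\sigma_i(E'')^6\lesssim\sum_{i,l}\mathsf E|E''_{il}|^6+\operatorname{tr}(\mathsf EE''E''^\top)^3+\operatorname{tr}(\mathsf EE''^\top E'')^3\lesssim m^2.$$
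Since $(x-\sqrt m)_+^2\le x^6/m^2$ for $x\ge 0$, we get $\mathsf E\sum_i(\sigma_i(E'')-\sqrt m)_+^2\lesssim1$. Take $E_1=\mathrm{SVT}_{C\sqrt m}(E')+\mathrm{SVT}_{\sqrt m}(E'')$. ∎

#### C.2 Analysis of Refine

In C.2–C.4 we assume $\lambda>0$, and put
$$s^2=\frac{\lambda^2}8,\qquad\theta=\frac{K^2m}{\lambda^2}+\frac{K^4m^2n}{\lambda^4},\qquad\bar b=\ell_t+\frac{rm}{\lambda^2}+r\theta.$$

Let $Y=N+E$ be $Y_0$ or one of the $Y_{e,g}$, split into signal and noise. Given the labels drawn in step 1, $N$ is fixed and has rank at most $r$. Let $\Pi$ project onto its row space, and let $b(N)$ count its nonzero singular values below $s$.

Put $\Delta=\mathsf E[\epsilon_{(1)}\epsilon_{(1)}^\top]$ for $Y_0$, and $\Delta=\frac12\mathsf E[\epsilon_{(2)}\epsilon_{(2)}^\top]$ for $Y_{e,g}$. Define
$$\xi=\|E\Pi\|,\qquad\zeta=\|EE^\top-\Delta\|,\qquad\chi=\frac{\xi^2}{s^2}+\frac{\zeta^2}{s^4},\qquad d^2=4(\beta+\zeta)+6\xi^2,$$
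and let $\mathcal G$ be the event $\{d\le s/16\}$.

For $Y_{e,g}$, let $\tau_i=1$ if $i\in R_e$ and $\delta_j=1$ if $j\in J_g$, and let these equal $-1$ otherwise. They are independent uniform signs, so the products $\tau_i\delta_j$ are pairwise independent. The pair $(i,j)$ is used exactly when $\tau_i\delta_j=-1$.

**Lemma 3.** *The matrix $A$ computed in Refine satisfies $\|(I-AA^\top)N\|\le d$. Moreover, $\mathsf E\chi\lesssim\theta$. Off $\mathcal G$, we have $\chi\ge c$ and $d^2\lesssim s^2\chi$.*

*Proof.* Choose a scalar $v$ with $\|\Delta-vI\|\le\beta$. Since $Y\Pi^\perp=E\Pi^\perp$,
$$YY^\top-vI=Y\Pi Y^\top+(EE^\top-vI-E\Pi E^\top).$$
The first term is positive semidefinite of rank at most $r$. The second has norm at most $\eta=\beta+\zeta+\xi^2$. So the $(r+1)$st eigenvalue of the left side is at most $\eta$, and $\|(I-AA^\top)Y\Pi\|^2\le2\eta$. Since $N=Y\Pi-E\Pi$, the first claim follows.

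Lemma 2, applied given the labels, yields $\mathsf E\xi^2\lesssim K^2m$ and $\mathsf E\|\operatorname{off}(EE^\top)\|^2\lesssim K^4m^2n$. Each diagonal entry of $EE^\top$ is a sum of at most $mn$ pairwise independent terms, so its variance is at most $K^4mn$. Its mean is within $K^2m$ of the corresponding entry of $\Delta$, because only slice $t$ is missing. Bounding the largest squared deviation from the mean by the sum of all $m$ of them gives $\mathsf E\zeta^2\lesssim K^4m^2n$. Thus $\mathsf E\chi\lesssim\theta$.

Finally, Assumption 1 says that $4\beta\le s^2/512$. Off $\mathcal G$ we therefore have $4\zeta+6\xi^2\ge s^2/512$. This gives $\chi\ge c$, and then $d^2\lesssim s^2(1+\sqrt\chi+\chi)\lesssim s^2\chi$. ∎

The next lemma is deterministic.

**Lemma 4.** *Suppose that $\mathcal G$ holds, and let $P=\mathrm{Refine}(Y,H,\mathcal R)$. Suppose that for each $R\in\mathcal R$, the matrices $D_RH$ and $D_R(L_R+W)$ agree off the diagonal, where*
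$$L_R=NN^\top+NE^\top+EN^\top-F_R-\Theta-\Theta^\top.$$
*Assume that $\operatorname{rank}(D_RL_R)\le5r$, that the columns of $F_R$ lie in the range of $N$, and that $\|F_R\|_*\le\phi$. Then, for any $\kappa>0$, we can write $P^\perp N=N_1+N_2$ with*
$$\|N_1\|\lesssim\xi+\kappa+\frac{\|W\|}s,\qquad\operatorname{rank}N_2\lesssim b(N)+\frac\phi{s^2}+\frac{\|\Theta\|_F^2}{\kappa^2s^2}.$$
*If $\Theta=0$, both terms involving $\kappa$ may be omitted.*

*Proof.* Split the singular value decomposition as $N=U\Sigma O^\top+N_w$, where $\Sigma\succeq sI$ and $\operatorname{rank}N_w=b(N)$. If $\Sigma$ is empty, take $N_1=0$. Otherwise fix $B\in\{B_+,B_-\}$ and $R\in\mathcal R$, and put $D=D_{B\cap R}$.

Lemma 3 gives $\|(I-AA^\top)U\|\le d/s\le1/16$. Hence $\|D_BU\|\le\sqrt{5/8}+1/16<\sqrt3/2$. The matrix
$$\Omega=D_{B^c}U(U^\top D_{B^c}U)^{-1}$$
is therefore well defined, with $U^\top\Omega=I$ and $\|\Omega\|\le2$.

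The block $DHD_{B^c}$ contains no diagonal entry of $H$, so it is within $\|W\|$ of a matrix of rank at most $5r$. By the choice of $P$, we have $\|P^\perp DHD_{B^c}\|\le\|W\|$. It follows that
$$\|P^\perp DL_R\Omega\Sigma^{-1}\|\le4\|W\|/s.\tag{6}$$

Remove from $U^\top F_R$ its singular components above $s^2/8$, and from $\Theta$ those above $\kappa s$. Call the remainders $F'$ and $\Theta'$. Then
$$L_R=U\Sigma^2U^\top+U\Sigma(EO)^\top+EO\Sigma U^\top-UF'-\Theta'-\Theta'^\top+L'.$$
Here $L'$ collects the removed components, the terms containing $N_w$, and the part of $F_R$ orthogonal to $U$. Thus
$$\operatorname{rank}L'\le3b(N)+8\phi/s^2+2\|\Theta\|_F^2/(\kappa s)^2.$$

Substituting, the matrix in (6) equals
$$P^\perp DU\Sigma\,\big[I+(EO)^\top\Omega\Sigma^{-1}-\Sigma^{-1}F'\Omega\Sigma^{-1}\big]+P^\perp D\big[EO-(\Theta'+\Theta'^\top-L')\Omega\Sigma^{-1}\big].$$
The first bracket is within $2\xi/s+1/4\le1/2$ of the identity. Multiplying by its inverse shows that $P^\perp DU\Sigma$ is a matrix of norm at most $2(4\|W\|/s+\xi+4\kappa)$ plus a matrix of rank at most $\operatorname{rank}L'$.

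Sum over the at most eight choices of $D$, and use $P^\perp D_{B_0}=0$. Then multiply by $O^\top$ and add $P^\perp N_w$. ∎

#### C.3 Holding out data

We use the following consequence of the Courant–Fischer theorem. Let $G$ be the Gram matrix of either full unfolding, with inverses taken on its range. Suppose the columns of $N$ lie in that range. If $G^{-1/2}NN^\top G^{-1/2}$ has at least $r-b$ eigenvalues of size at least $1/8$, then $b(N)\le b$.

**Lemma 5.** *Let $N=[M^j]_{j\ne t}$. Then $b(N)\le2\ell_t$. Moreover, $M^t=N\Gamma+T_2$ with $\|\Gamma\|_F^2\le2\ell_t$ and $\operatorname{rank}T_2\le2\ell_t$.*

*Proof.* Take $G=M_{(1)}M_{(1)}^\top$, $\tilde T=G^{-1/2}M^t$ and $\tilde N=G^{-1/2}N$. Then $\|\tilde T\|_F^2\le\ell_t$, and $\tilde N\tilde N^\top=I-\tilde T\tilde T^\top$ on the range of $G$. At most $2\ell_t$ squared singular values of $\tilde T$ exceed $1/2$. This proves the first claim.

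Let $\tilde T_2$ consist of those singular components. The columns of $\tilde T-\tilde T_2$ lie in the span of eigenvectors of $\tilde N\tilde N^\top$ with eigenvalue at least $1/2$. Take $\Gamma=\tilde N^+(\tilde T-\tilde T_2)$ and $T_2=G^{1/2}\tilde T_2$. ∎

**Lemma 6.** *The quantity $\mathcal L=\sum_{e,g}\sum_{j\ne t}\|M^jP_{e,g}^\perp\|_F^2$ satisfies $\mathsf E\mathcal L\lesssim\lambda^2\bar b$.*

*Proof.* Fix $e,g$. Write $P=P_{e,g}$, and let $N$ be the signal part of $Y_{e,g}$. Let $f_{ij}$ be the $i$th row of $M^j$ as a column vector, so that $\|f_{ij}\|^2\le m$. With sums over all $i$ and all $j\ne t$, put
$$G_0=\sum f_{ij}f_{ij}^\top,\qquad Z=\sum\tau_i\delta_jf_{ij}f_{ij}^\top,\qquad q=\|(G_0^+)^{1/2}Z\|_F^2.$$
Then $NN^\top=(G_0-Z)/2$. Pairwise independence gives
$$\mathsf Eq=\sum\|f_{ij}\|^2\,f_{ij}^\top G_0^+f_{ij}\le mr.\tag{7}$$

Take $G=M_{(2)}M_{(2)}^\top\succeq G_0$. As in Lemma 5, the matrix $G^{-1/2}G_0G^{-1/2}$ has at least $r-2\ell_t$ eigenvalues of size at least $1/2$. Also $\|G^{-1/2}ZG^{-1/2}\|_F^2\le q/\lambda^2$, so this matrix has at most $16q/\lambda^2$ eigenvalues above $1/4$. Weyl's inequality gives
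$$b(N)\le2\ell_t+16q/\lambda^2.\tag{8}$$

On $\mathcal G$, apply Lemma 4 with $F_R=\Theta=0$ and $W=\operatorname{off}(EE^\top)$, for which $\|W\|\le2\zeta$. The matrix $P^\perp N$ has rank at most $r$ and norm at most $d\le s$. Hence
$$\|P^\perp N\|_F^2\le r\|N_1\|^2+s^2\operatorname{rank}N_2\lesssim s^2\big(r\chi+b(N)\big).\tag{9}$$
Off $\mathcal G$, the final bound in (9) still holds, since $\|P^\perp N\|_F^2\le rd^2\lesssim rs^2\chi$.

Finally, put $x=\sum_{j\ne t}\|M^jP^\perp\|_F^2=\operatorname{tr}(P^\perp G_0)$. The range of $Z$ lies in that of $G_0$, so Cauchy–Schwarz gives
$$x=2\|P^\perp N\|_F^2+\operatorname{tr}(P^\perp Z)\le2\|P^\perp N\|_F^2+\sqrt{xq}.$$
Thus $x\le4\|P^\perp N\|_F^2+q$. Take expectations, using (7)–(9) and Lemma 3, and sum over the twelve pairs $(e,g)$. ∎

#### C.4 The learned column space

**Lemma 7.** *Let $N=[M^j]_{j\ne t}$. Then $\hat P_U^\perp N=N_1+N_2$, where*
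$$\mathsf E\|N_1\|^2\lesssim K^2m+\frac{K^4m(m+rn)}{\lambda^2},\qquad\mathsf E\operatorname{rank}N_2\lesssim\bar b.$$

*Proof.* Write $D_a=D_{R_a}$. With $j$ ranging over $J_g$ in each sum, define
$$F_{R_a}=\sum_{b,g,j}M^jP_{abg}^\perp M^{j\top}D_b,\qquad\Theta=\sum_{a,b,g,j}D_a\epsilon^jP_{abg}^\perp M^{j\top}D_b,$$
$$W=\operatorname{off}\Big(\sum_{a,b,g,j}D_a\epsilon^jP_{abg}\epsilon^{j\top}D_b\Big).$$
Expanding $H$, and using $P_{abg}=P_{bag}$, gives the form required by Lemma 4, with
$$D_aL_{R_a}=\sum_{b,g,j}D_a\big(M^jP_{abg}X^{j\top}+\epsilon^jP_{abg}M^{j\top}\big)D_b.$$
The first part has its columns in $D_a\operatorname{range}(N)$. The second has its rows in $\sum_bD_b\operatorname{range}(N)$. So the rank is at most $5r$. The columns of $F_{R_a}$ lie in the range of $N$, and $\|F_{R_a}\|_*\le4\mathcal L$.

Fix $(a,b,g)$, and condition on the labels and on $Y_{e(a,b),g}$. This fixes $P_{abg}$. It does not affect the noise in rows $R_a\cup R_b$ of the slices in $J_g$, since those pairs were held out.

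The $(a,b,g)$ part of $\Theta$ therefore has conditional mean squared Frobenius norm at most $K^2m\sum_j\|M^jP_{abg}^\perp\|_F^2$. For the corresponding part of $W$, Lemma 2(b) applies with a block diagonal projection of rank $O(rn)$. Summing the 32 parts gives
$$\mathsf E\|\Theta\|_F^2\lesssim K^2m\,\mathsf E\mathcal L,\qquad\mathsf E\|W\|^2\lesssim K^4m(m+rn).$$

On the event $\mathcal G$ for $Y_0$, apply Lemma 4 with $\kappa=K\sqrt m$. Off this event, take $N_1=0$, so that $\operatorname{rank}N_2\le r$. By Lemma 3, the latter case has probability $O(\theta)$. The claims follow from $\mathsf E\xi^2\lesssim K^2m$ and Lemmas 5 and 6. ∎

#### C.5 Completing the proof

We use a standard oracle inequality for soft thresholding (compare Koltchinskii, Lounici and Tsybakov (2011)). If $\|E\|\le\mu/2$, then for all matrices $Q$ and $Q'$,
$$\|\mathrm{SVT}_\mu(Q+E)-Q\|_F^2\lesssim\sum_i\min\{\sigma_i(Q)^2,\mu^2\}\le\|Q-Q'\|_F^2+\mu^2\operatorname{rank}Q'.\tag{10}$$
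For the first inequality, let $Q_k$ consist of the $k$ singular components of $Q$ above $\mu/2$. The thresholded matrix has rank at most $k$ and is within $2\mu$ of $Q_k$ in spectral norm. Their squared Frobenius distance is thus at most $8k\mu^2$. The second inequality follows from the Eckart–Young theorem.

Write $\mathcal P(T)=\hat P_UT\hat P_V$ and $Q=M^t-\mathcal P(M^t)$. Then
$$\hat M^t-M^t=\mathcal P(\epsilon^t)+\mathrm{SVT}_\mu\big(Q+\epsilon^t-\mathcal P(\epsilon^t)\big)-Q.$$
The projection $\mathcal P$ has rank $O(r^2)$ and is independent of $\epsilon^t$. Hence $\mathsf E\|\mathcal P(\epsilon^t)\|_F^2\lesssim K^2r^2$.

Split $\epsilon^t=E_0+E_1$ by Lemma 2(c). Then $\|E_0-\mathcal P(E_0)\|\le\mu/2$ and $\|E_1-\mathcal P(E_1)\|_F\le\|E_1\|_F$. The map $\mathrm{SVT}_\mu$ is the proximal map of $\mu\|\cdot\|_*$, so it is 1-Lipschitz in Frobenius norm. By (10), every random matrix $Q'$ satisfies
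$$\mathsf E\|\hat M^t-M^t\|_F^2\lesssim K^2r^2+\mathsf E\|Q-Q'\|_F^2+K^2m\,\mathsf E\operatorname{rank}Q'.\tag{11}$$

Taking $Q'=Q$, which has rank at most $2r$, gives the first entry of the minimum in (3). This proves (3) when $\lambda^2<K^2m$, including $\lambda=0$, because the second entry is then at least $rm$.

Now let $\lambda^2\ge K^2m$. We have $Q=\hat P_U^\perp M^t+\hat P_UM^t\hat P_V^\perp$. By Lemmas 5 and 7,
$$\hat P_U^\perp M^t=N_1\Gamma+\big(N_2\Gamma+\hat P_U^\perp T_2\big).$$
Here $\|N_1\Gamma\|_F^2\le2\ell_t\|N_1\|^2$, and the term in parentheses has expected rank $O(\bar b)$. The same argument for the transposed slices decomposes $M^t\hat P_V^\perp$. Multiplying by $\hat P_U$ increases neither norm nor rank.

Let $Q'$ be the sum of the two low-rank parts. Then (11) gives
$$\mathsf E\|\hat M^t-M^t\|_F^2\lesssim K^2r^2+\ell_t\Big(K^2m+\frac{K^4mrn}{\lambda^2}\Big)+K^2m\Big(\ell_t+\frac{rm}{\lambda^2}+r\theta\Big).$$
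This is the second entry in (3). To obtain (2), divide (3) by $m^2$, and use $\ell_t\le2m^2/\lambda^2$, $r\le m$ and $\lambda^2=\gamma_Mm^2n/r$. ∎
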